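\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Energy Error Estimates of the Inverse Power Method on a Subspace with an Arbitrary Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
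This paper determines the worst-case convergence of the inverse power method on a subspace, also called the augmented subspace method, for the $k$ smallest eigenvalues of a symmetric positive definite matrix. We assume that $\lambda_k<\lambda_{k+1}$ and that the $k$-th Ritz value of the first step is below $\lambda_{k+1}$. Every run that converges to the wanted eigenspace meets this condition at some step. For exact linear solves and any coarse space, with duality constant $\eta$, the energy error of the $i$-th eigenvector after $\ell$ steps is at most an explicit constant times $\rho_i^\ell$, where
\[
\rho_i=\min\Big\{\frac{\eta^2}{\eta^2+\lambda_i^{-1}-\lambda_{k+1}^{-1}},\ \frac{\lambda_i}{\lambda_{k+1}}\Big\}<1 .
\]
The estimate is nonasymptotic, allows clusters among the wanted eigenvalues, and does not require $\eta$ to be small. In the class of all such matrices and coarse spaces, neither the factor nor the constant can be reduced. We also find the exact asymptotic factor of each coarse space that meets the wanted eigenspace only in zero. Under the same starting condition, the method still converges when the linear systems are solved by a linear iteration that contracts in the energy norm.
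\end{abstract}

\section{Introduction}
Discretized differential operators give rise to very large eigenvalue problems, and multigrid ideas have long been used to solve them \cite{CMM,Hackbusch}. In one family of methods the coarse space takes part in the Rayleigh--Ritz procedure. A fixed space $\cK$ is enlarged by the current approximations, a small eigenvalue problem is solved on the enlarged space, and the Ritz vectors are improved by one inverse iteration. This is the basis of the multilevel correction and augmented subspace methods \cite{LinXie,Xie,XXZ,PASE}. It is closely related to the exact interpolation scheme, whose local convergence is studied in \cite{Frankova,VP}.

He, Hong, Xie, Yue and You \cite{HHXYY} analyzed this iteration through the duality constant $\eta$ of $\cK$, which is $O(H)$ for a coarse mesh of size $H$ under full elliptic regularity. Write $\mu_j=1/\lambda_j$, mark Ritz values by a tilde, and put $\delta_i=\mu_i-\widetilde\mu_{k+1}$. By their Theorem 4.1, one step multiplies the energy error of the first $k$ eigenvectors by at most
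\begin{equation}\label{old1}
\Big(1+\frac{\widetilde\mu_{k+1}\eta^2}{\delta_k^2}\Big)^{1/2}\Big(1+\frac{\widetilde\mu_{k+1}}{\delta_k}\Big)\Big(\frac{\lambda_k\widetilde\lambda_k}{\lambda_{k+1}}\Big)^{1/2}\eta .
\end{equation}
Dang, Wang, Xie and Zhou \cite[Theorem 3.1 and (3.11)]{DWXZ} obtained a second order factor for the $i$-th eigenvector,
\begin{equation}\label{old2}
\Big(1+\frac{\mu_{k+1}\eta^2}{\delta_i^2}\Big)^{1/2}\Big(1+\frac{\mu_{k+1}}{\delta_i}\Big)\lambda_i\eta^2 .
\end{equation}
This is the strongest earlier estimate known to us. Its variants underlie the more recent papers \cite{GWXZ,PASE}. Both factors exceed one unless $\eta$ is small in relation to the gap, so the resulting multigrid theory requires a sufficiently fine coarse mesh.

We remove this requirement and find the best possible estimate. Let $\lambda_k<\lambda_{k+1}$, and suppose that the $k$-th Ritz value of the first step is below $\lambda_{k+1}$. Theorem \ref{main} shows that, for every $\cK$ and every $\ell\ge1$,
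\begin{equation}\label{intro}
\sum_{i=1}^k\frac{\lambda_{k+1}}{\lambda_i}\,\frac{\|u_i-E^{(\ell)}u_i\|_A^2}{\rho_i^{2\ell-1}}\le D_1,
\qquad
\rho_i=\min\Big\{\frac{\eta^2}{\eta^2+\mu_i-\mu_{k+1}},\frac{\lambda_i}{\lambda_{k+1}}\Big\}.
\end{equation}
Here $E^{(\ell)}$ is the energy projection onto the span of the $\ell$-th iterates, and $D_1$ is an explicit measure of the Ritz value errors of the first step. The factor $\rho_i$ is always smaller than one and smaller than (\ref{old2}). If $\mu_i-\mu_{k+1}=\eta^2$, for example, then $\rho_i\le1/2$, whereas (\ref{old2}) is unbounded as $\eta\to0$. Theorem \ref{sharp} shows that (\ref{intro}) is sharp for each $i$ and each $\ell$, including its constant.

Several ingredients have precedents. The factor $\lambda_i/\lambda_{k+1}$ is that of classical subspace iteration \cite{Saad}. Ratios $(\mu_i-\widetilde\mu_i)/(\widetilde\mu_i-\mu_{k+1})$ are the error measure in the theory of preconditioned eigensolvers \cite{KN}, including its cluster robust forms \cite{Ovt,ZN}. Our worst case behaves like a level-shifted iteration, for which local rates are known \cite{BLL}. The new tool is a power series built from the Ritz values. We prove that its coefficients satisfy a linear inequality in each half of a step, although the iteration itself is nonlinear.

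Section 2 fixes the notation for the subspace projection method. Section 3 proves the two half-step estimates. Section 4 contains the main theorem, the exact asymptotic factor and the sharpness result. Sections 5 and 6 treat geometric and algebraic multigrid, including inexact solves, and Section 7 concludes.

\section{Subspace projection method}
Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let $T=A^{-1}$. We use the inner products $(x,y)=x^\top y$ and $(x,y)_A=x^\top Ay$, with norms $\|\cdot\|_2$ and $\|\cdot\|_A$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, with $A$-orthonormal eigenvectors $u_j$. Put $\mu_j=1/\lambda_j$ and $\bar u_j=\sqrt{\lambda_j}\,u_j$, so that $\|\bar u_j\|_2=1$. Throughout, $k$ is fixed with $\lambda_k<\lambda_{k+1}$, and
\[
\sigma=\mu_{k+1},\qquad d_i=\mu_i-\sigma\ \ (i\le k),\qquad B=T-\sigma I,\qquad \cU=\spn\{u_1,\dots,u_k\}.
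\]
Inequalities between symmetric matrices are in the sense of quadratic forms. The \emph{compression} of a symmetric matrix $G$ to a subspace is $Y^\top GY$, where the columns of $Y$ are an $L^2$-orthonormal basis of that subspace.

For a subspace $\cW$, let $\cP_\cW$ be the $A$-orthogonal projection onto $\cW$, and define
\[
F_\cW=(I-\cP_\cW)T,\qquad \eta_\cW=\sup_{\|g\|_2=1}\|F_\cW g\|_A .
\]
The number $\eta_\cW$ is the duality constant of \cite{HHXYY}. The Ritz pairs $(\widetilde\lambda_j,\widetilde u_j)$ of $\cW$ satisfy $\widetilde u_j\in\cW$ and $(\widetilde u_j,v)_A=\widetilde\lambda_j(\widetilde u_j,v)$ for all $v\in\cW$. The values $\widetilde\lambda_j$ are in increasing order, the vectors $\widetilde u_j$ are $A$-orthonormal, and $\widetilde\mu_j=1/\widetilde\lambda_j$.

\begin{proposition}\label{basic}
Let $F=F_\cW$.
\begin{enumerate}
\item[(a)] $(Fv,w)=(Fv,Fw)_A$ for all $v,w$. Hence $F$ is symmetric, $0\le F\le\eta_\cW^2I$, and $F$ and $\eta_\cW$ do not increase when $\cW$ is enlarged. If $Tv\in\cW$, then $Fv=0$.
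\item[(b)] The nonzero eigenvalues of $T-F$ are the $\widetilde\mu_j$, with eigenvectors $\widetilde u_j$. Moreover, $\mu_j-\eta_\cW^2\le\widetilde\mu_j\le\mu_j$.
\item[(c)] The compression of $T$ to $A^{1/2}\cW$ has the eigenvalues $\widetilde\mu_j$, and its eigenvectors correspond to $A^{1/2}\widetilde u_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from $(Fv,w)=(Fv,Tw)_A$ and the $A$-orthogonality of $Fv$ to $\cW$. For $v\in\cW$ we have $(T\widetilde u_j,v)_A=\widetilde\mu_j(\widetilde u_j,v)_A$. This gives (c), and also $\cP_\cW T\widetilde u_j=\widetilde\mu_j\widetilde u_j$. Since $T-F=\cP_\cW T$ has rank $\dim\cW$, part (b) follows from (a) and Weyl's inequality.
\end{proof}
The inequality $\mu_j\le\widetilde\mu_j+\eta_\cW^2$ is Liu's guaranteed lower eigenvalue bound \cite{Liu}.

\begin{definition}
A subspace $\cW$ is \emph{separating} if $\dim\cW\ge k$ and $\widetilde\lambda_k<\lambda_{k+1}$. In that case we set $\cY_\cW=\spn\{\widetilde u_1,\dots,\widetilde u_k\}$ and
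\[
\Theta_\cW=\diag(\widetilde\mu_1-\sigma,\dots,\widetilde\mu_k-\sigma)>0,\qquad
D(\cW)=\prod_{j=1}^k\frac{\mu_j-\sigma}{\widetilde\mu_j-\sigma}-1\ge0 .
\]
\end{definition}

The next bound is an a priori Ritz value estimate of a familiar type (cf.\ \cite{KA}).

\begin{proposition}\label{start}
The space $\cW$ is separating if $\eta_\cW^2<d_k$. It is also separating if
\[
\omega:=\sum_{i=1}^k\frac{\mu_i}{d_i}\|(I-\cP_\cW)u_i\|_A^2<1,
\]
and then $D(\cW)\le\omega/(1-\omega)$.
\end{proposition}
\begin{proof}
In the first case $T-F_\cW$ has $k$ eigenvalues above $\sigma$, and Proposition \ref{basic}(b) applies. For the second, note that $(F_\cW\bar u_i,\bar u_i)=\mu_i\|(I-\cP_\cW)u_i\|_A^2$. Thus the compression of $B-F_\cW$ to $\cU$ is $G_+^{1/2}(I-N)G_+^{1/2}$, where $G_+=\diag(d_i)$, $N\ge0$ and $\tr N=\omega$. This matrix is positive definite. By the min-max principle, $\cW$ is separating and $\det\Theta_\cW\ge\det G_+\det(I-N)\ge(1-\omega)\det G_+$.
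\end{proof}

\section{Energy error estimate}
In this section we encode the errors of a subspace in a power series. We then estimate how the series changes in the two halves of an iteration step.

For power series in $z$, the notation $f\preceq g$ means that every coefficient of $g-f$ is nonnegative. The shift $\sS f=(f-f(0))/z$ preserves this order.

Let $\mathcal M$ be the set of symmetric $k\times k$ matrices $Z$ whose eigenvalues $\zeta_1\ge\dots\ge\zeta_k$ satisfy $0<\zeta_j\le d_j$. With $q(z)=\prod_{j=1}^k(d_j^{-1}-z)$, define
\begin{equation}\label{Psi}
\Psi_Z(z)=\frac{\det(Z^{-1}-zI)}{q(z)}=\prod_{j=1}^k\Big(1+\frac{\Delta_j}{1-d_jz}\Big),\qquad \Delta_j=\frac{d_j}{\zeta_j}-1\ge0,
\end{equation}
and $\Psi_{Z,j}=\Psi_Z/(\zeta_j^{-1}-z)$. A separating space has $\Theta_\cW\in\mathcal M$ and $\Psi_{\Theta_\cW}(0)=1+D(\cW)$.

\begin{lemma}\label{series}
Let $Z\in\mathcal M$.
\begin{enumerate}
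\item[(a)] We have $\Psi_Z\succeq1+\sum_j\Delta_j/(1-d_jz)$ and $(\sS\Psi_Z)(0)\ge d_k(\Psi_Z(0)-1)$. Every coefficient of $\Psi_Z$ is a nonincreasing function of each $\zeta_j$.
\item[(b)] If $Z=\diag(\zeta_j)$ and $C,C'\ge0$, then $\Psi_{Z,j}\succeq0$ and
\[
\frac{\det(Z^{-1}-zI+C+zC')}{q(z)}\succeq\Psi_Z+\sum_{j=1}^k(C_{jj}+zC'_{jj})\Psi_{Z,j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by expanding the product in (\ref{Psi}). In (b), the determinant equals
\[
\sum_{\mathcal J\subset\{1,\dots,k\}}\det(C+zC')_{\mathcal J\mathcal J}\prod_{j\notin\mathcal J}(\zeta_j^{-1}-z).
\]
Two positive semidefinite matrices can be diagonalized by one congruence, so each principal minor is a polynomial with nonnegative coefficients. Also,
\[
\frac1{q(z)}\prod_{j\notin\mathcal J}(\zeta_j^{-1}-z)=\prod_{j\notin\mathcal J}\Big(1+\frac{\Delta_j}{1-d_jz}\Big)\prod_{j\in\mathcal J}\frac{d_j}{1-d_jz}\succeq0 .
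\]
We may therefore discard the terms with $|\mathcal J|\ge2$.
\end{proof}

Call a symmetric matrix $G$ of any order \emph{admissible} if its positive eigenvalues are exactly $d_1,\dots,d_k$, counted with multiplicity. Both $B$ and $B\oplus0$ are admissible. By interlacing, a positive definite compression of $G$ to a $k$-dimensional space belongs to $\mathcal M$.

\begin{lemma}\label{key}
Let $G$ be admissible, with orthonormal eigenvectors $g_1,\dots,g_k$ for $d_1,\dots,d_k$. Let $Y$ be an orthonormal basis of a $k$-dimensional space $\cY$, and assume that $Z=Y^\top GY>0$.
\begin{enumerate}
\item[(a)] The space $\cY$ has a unique basis $g_i+e_i$ with $e_i\perp g_1,\dots,g_k$, and
\[
\Psi_Z\succeq1+\sum_{i=1}^k\frac{\|e_i\|_2^2}{1-d_iz}.
\]
\item[(b)] Let $t>0$ and $I+tG>0$. The compression $Z_t$ of $G$ to $(I+tG)^{1/2}\cY$ is positive definite, and $(1+t\sS)\Psi_{Z_t}\preceq\Psi_Z$.
\item[(c)] If $Z=\diag(\zeta_j)$ and $R=GY-YZ$, then
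\[
\sS\Psi_Z\preceq\sum_{j=1}^k\zeta_j^{-2}(R^\top R)_{jj}\Psi_{Z,j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose coordinates with $G=\diag(G_+,-G_-)$, where $G_+=\diag(d_j)$ and $G_-=\diag(c_a)\ge0$. Since $G$ is positive on $\cY$, this space has a unique basis of the form $V=\binom{I}{X}$. The columns of $X$ represent the $e_i$.

Put $\widehat X=G_-^{1/2}XG_+^{-1/2}$. Then $V^\top GV=G_+^{1/2}(I-\widehat X^\top\widehat X)G_+^{1/2}$. Thus $Z>0$ is equivalent to $\|\widehat X\|_2<1$, and $\chi:=\det(I-\widehat X^\top\widehat X)$ lies in $(0,1]$. We have
\[
\det(Z^{-1}-zI)=\frac{\det\big(I-zG_++X^\top(I+zG_-)X\big)}{\chi\det G_+}.
\]
The Cauchy--Binet formula now gives
\begin{equation}\label{CB}
\Psi_Z=\frac1\chi\sum_{|\mathcal I|=|\mathcal J|}(\det X_{\mathcal I\mathcal J})^2\varphi_{\mathcal I\mathcal J},\qquad
\varphi_{\mathcal I\mathcal J}=\frac{\prod_{a\in\mathcal I}(1+c_az)}{\prod_{j\in\mathcal J}(1-d_jz)}\succeq0,
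\end{equation}
where the empty minor is $1$. The terms with $|\mathcal J|\le1$ give (a).

For (b), we first show that
\begin{equation}\label{shift}
\sS\varphi_{\mathcal I\mathcal J}\preceq\alpha_{\mathcal I\mathcal J}\varphi_{\mathcal I\mathcal J},\qquad
\alpha_{\mathcal I\mathcal J}=\sum_{a\in\mathcal I}c_a+\sum_{j\in\mathcal J}d_j .
\end{equation}
Suppose that $f,g\succeq0$, $\sS f\preceq\alpha f$ and $\sS g\preceq\alpha'g$. Then $\sS(fg)=(\sS f)g+f(0)\sS g\preceq(\alpha+\alpha')fg$. The factors $1+c_az$ and $(1-d_jz)^{-1}$ have this property with constants $c_a$ and $d_j$, so (\ref{shift}) follows.

Passing to $(I+tG)^{1/2}\cY$ replaces $X$ by $(I-tG_-)^{1/2}X(I+tG_+)^{-1/2}$, and changes $\widehat X$ in the same way. No singular value of $\widehat X$ increases. Hence $Z_t>0$, and $\chi$ does not decrease. The squared minor in (\ref{CB}) is multiplied by
\[
\frac{\prod_{a\in\mathcal I}(1-tc_a)}{\prod_{j\in\mathcal J}(1+td_j)}\le\frac1{1+t\alpha_{\mathcal I\mathcal J}} .
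\]
Together with (\ref{shift}), this proves (b) term by term.

For (c), note that $Y^\top G^2Y=Z^2+R^\top R$. The eigenvalues of $Z_t^{-1}$ are therefore those of
\[
\big(Z+t(Z^2+R^\top R)\big)^{-1}(I+tZ)=Z^{-1}-tZ^{-1}R^\top RZ^{-1}+O(t^2).
\]
Differentiating the determinant gives, coefficient by coefficient,
\[
\Psi_{Z_t}=\Psi_Z-t\sum_j\zeta_j^{-2}(R^\top R)_{jj}\Psi_{Z,j}+O(t^2).
\]
By (b), $\sS\Psi_{Z_t}\preceq(\Psi_Z-\Psi_{Z_t})/t$. Letting $t\to0$ proves (c).
\end{proof}

Given $\eta>0$, we write from now on
\begin{equation}\label{rho}
\beta=\min\{\eta^2,\sigma\},\qquad \cL=1+\beta^{-1}\sS,\qquad \rho_i=\frac{\beta}{\beta+d_i}.
\end{equation}
This $\rho_i$ agrees with the one in (\ref{intro}). The operator $\cL$ preserves $\preceq$, fixes constants, and multiplies $(1-d_iz)^{-1}$ by $\rho_i^{-1}$. Lemma \ref{series}(a) also shows that, for $Z,Z'\in\mathcal M$,
\begin{equation}\label{const}
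\cL\Psi_Z\preceq\Psi_{Z'}\quad\Longrightarrow\quad\Psi_Z(0)-1\le\rho_k\big(\Psi_{Z'}(0)-1\big).
\end{equation}

The first theorem compares the errors of a Ritz space in the energy norm and in the $L^2$-norm.

\begin{theorem}\label{halfA}
Let $\cW$ be separating, with $\eta_\cW\le\eta$. Write $\cY=\cY_\cW$ and $\Theta=\Theta_\cW$, and let $Z$ be the compression of $B$ to $\cY$. Then $Z\in\mathcal M$ and
\begin{equation}\label{A}
\cL\Psi_Z\preceq\Psi_\Theta .
\end{equation}
The two series control the energy errors as follows:
\begin{equation}\label{errors}
\Psi_\Theta\succeq1+\sum_{i=1}^k\frac{\|(I-\cP_\cY)u_i\|_A^2}{1-d_iz},\qquad
\Psi_Z\succeq1+\sum_{i=1}^k\frac{\lambda_{k+1}}{\lambda_i}\frac{\|(I-\cP_{T\cY})u_i\|_A^2}{1-d_iz}.
\end{equation}
\end{theorem}
\begin{proof}
Let $Y$ consist of the first $k$ Ritz vectors, normalized in $L^2$. Put $F=F_\cW$, $\Gamma=Y^\top FY\ge0$ and $R=BY-YZ$. Proposition \ref{basic} gives
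\begin{equation}\label{BY}
BY=Y\Theta+FY,\qquad Z=\Theta+\Gamma>0,\qquad R=(I-YY^\top)FY .
\end{equation}
In particular $Z\in\mathcal M$. Since $F^2\le\eta^2F$,
\begin{equation}\label{RR}
R^\top R\le\eta^2\Gamma .
\end{equation}

Suppose first that $\beta=\eta^2$. We have
\[
C:=\Theta^{-1}-Z^{-1}=Z^{-1}(\Gamma+\Gamma\Theta^{-1}\Gamma)Z^{-1}\ge\eta^{-2}Z^{-1}R^\top RZ^{-1}.
\]
Rotate the basis $Y$ so that $Z=\diag(\zeta_j)$. This changes neither series. Lemmas \ref{series}(b) and \ref{key}(c) then give
\[
\Psi_\Theta-\Psi_Z\succeq\sum_jC_{jj}\Psi_{Z,j}\succeq\eta^{-2}\sum_j\zeta_j^{-2}(R^\top R)_{jj}\Psi_{Z,j}\succeq\eta^{-2}\sS\Psi_Z .
\]

Suppose next that $\beta=\sigma$. By Proposition \ref{basic}(c), $\Theta$ is the compression of $B$ to $A^{1/2}\cY$. The matrix $(I+B/\sigma)^{1/2}=(T/\sigma)^{1/2}$ maps this space onto $\cY$. Thus (\ref{A}) is Lemma \ref{key}(b) with $t=1/\sigma$.

Lemma \ref{key}(a), applied to $A^{1/2}\cY$, gives the first estimate in (\ref{errors}), because $A^{1/2}u_i=\bar u_i$. For the second, apply it to $\cY$, with basis $\bar u_i+e_i$. The space $T\cY$ contains $u_i+\sqrt{\lambda_i}\,Te_i$, and therefore
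\[
\|(I-\cP_{T\cY})u_i\|_A^2\le\lambda_i(Te_i,e_i)\le\frac{\lambda_i}{\lambda_{k+1}}\|e_i\|_2^2 .\qedhere
\]
\end{proof}

The second theorem shows that the next projection gains the same amount again.

\begin{theorem}\label{halfB}
Let $\cY_0$ be a $k$-dimensional space on which $B$ has a positive definite compression $Z_0$. If $T\cY_0\subset\cW$ and $\eta_\cW\le\eta$, then $\cW$ is separating and
\begin{equation}\label{B}
\cL\Psi_{\Theta_\cW}\preceq\Psi_{Z_0}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{key}(b) with $t=1/\sigma$. The compression $Z_t$ of $B$ to $T^{1/2}\cY_0$ is positive definite, and $(1+\sS/\sigma)\Psi_{Z_t}\preceq\Psi_{Z_0}$. Now $T^{1/2}\cY_0\subset A^{1/2}\cW$. By Proposition \ref{basic}(c) and the min-max principle, $\cW$ is separating, and each eigenvalue of $\Theta_\cW$ is at least the corresponding one of $Z_t$. Hence $\Psi_{\Theta_\cW}\preceq\Psi_{Z_t}$, which settles the case $\beta=\sigma$.

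Let $\beta=\eta^2$. We use $Y,F,\Gamma,Z,R$ as in (\ref{BY}), with $\Theta=\Theta_\cW=\diag(\theta_j)$. It suffices to prove the two inequalities
\begin{equation}\label{two}
\eta^2(\Psi_{Z_0}-\Psi_\Theta)\ \succeq\ \sum_{j=1}^k\theta_j^{-2}(\eta^2+\theta_j)\Gamma_{jj}\Psi_{\Theta,j}\ \succeq\ \sS\Psi_\Theta .
\end{equation}

\emph{The first inequality.} Let $Y_0$ be an orthonormal basis of $\cY_0$, and put $Q=Y^\top Y_0$ and $\Sigma=I-QQ^\top$. Since $T\cY_0\subset\cW$, we have $FY_0=0$, and so $F\le\eta^2(I-Y_0Y_0^\top)$. With (\ref{BY}) this yields
\begin{equation}\label{Sigma}
\Gamma\le\eta^2\Sigma,\qquad Y^\top BY_0=\Theta Q .
\end{equation}
The matrix $B$ has only $k$ positive eigenvalues and is positive on the range of $Y$. It is therefore nonpositive on all $x$ with $Y^\top Bx=0$. This applies to the range of $Y_0-YZ^{-1}\Theta Q$, and gives
\[
0<Z_0\le Z_1:=Q^\top\Theta Z^{-1}\Theta Q .
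\]
In particular $Q$ is invertible. Also $Z_1\le Q^\top\Theta Q$ and $\|Q\|_2\le1$, so $Z_1\in\mathcal M$. Lemma \ref{series}(a) now gives
\[
\Psi_{Z_0}\succeq\Psi_{Z_1}=\frac{\det(\Theta^{-1}Z\Theta^{-1}-zQQ^\top)}{q(z)\det(QQ^\top)}
=\frac{\det(\Theta^{-1}-zI+\Theta^{-1}\Gamma\Theta^{-1}+z\Sigma)}{q(z)\det(I-\Sigma)} .
\]
We use Lemma \ref{series}(b), the bound $1/\det(I-\Sigma)\ge1+\tr\Sigma$, and the identity $\Psi_\Theta+z\Psi_{\Theta,j}=\theta_j^{-1}\Psi_{\Theta,j}$. The result is
\begin{align*}
\Psi_{Z_0}&\succeq(1+\tr\Sigma)\Psi_\Theta+\sum_j(\theta_j^{-2}\Gamma_{jj}+z\Sigma_{jj})\Psi_{\Theta,j}\\
&=\Psi_\Theta+\sum_j(\theta_j^{-2}\Gamma_{jj}+\theta_j^{-1}\Sigma_{jj})\Psi_{\Theta,j}.
\end{align*}
By (\ref{Sigma}), the first inequality in (\ref{two}) follows.

\emph{The second inequality.} We realize $\Theta$ as a compression of the admissible matrix $\widehat B=B\oplus0_{k\times k}$. Let $J=Z^{-1/2}\Theta^{1/2}$. Since $Z\ge\Theta$, we have $J^\top J\le I$, and
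\[
\widehat Y=\begin{pmatrix}YJ\\(I-J^\top J)^{1/2}\end{pmatrix}
\]
has orthonormal columns. Moreover, $\widehat Y^\top\widehat B\widehat Y=J^\top ZJ=\Theta$. By (\ref{RR}), the residual $\widehat R=\widehat B\widehat Y-\widehat Y\Theta$ satisfies
\[
\widehat R^\top\widehat R=J^\top(Z^2+R^\top R)J-\Theta^2\le\Theta^{1/2}\Gamma\Theta^{1/2}+\eta^2J^\top\Gamma J .
\]
Jensen's inequality gives $(Z^{-1/2})_{jj}\ge(Z_{jj})^{-1/2}$, so $J_{jj}^2\ge\theta_j/Z_{jj}$. Since $J^\top\Gamma J=\Theta-J^\top\Theta J$,
\[
(J^\top\Gamma J)_{jj}\le\theta_j-\theta_jJ_{jj}^2\le\frac{\theta_j\Gamma_{jj}}{Z_{jj}}\le\Gamma_{jj}.
\]
Thus $(\widehat R^\top\widehat R)_{jj}\le(\theta_j+\eta^2)\Gamma_{jj}$. Lemma \ref{key}(c), applied to $\widehat B$ and $\widehat Y$, gives the second inequality in (\ref{two}).
\end{proof}

\section{Inverse power method on a subspace}
We now apply the two theorems to Algorithm 4.1 of \cite{HHXYY}, which we leave unchanged.

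\begin{algorithm}\label{alg}
Choose a subspace $\cK$ and linearly independent vectors $u_1^{(0)},\dots,u_k^{(0)}$. For $\ell=1,2,\dots$:
\begin{enumerate}
\item Compute the first $k$ Ritz pairs $(\lambda_i^{(\ell)},\widetilde u_i^{(\ell)})$ of $\cW_\ell=\cK+\spn\{u_1^{(\ell-1)},\dots,u_k^{(\ell-1)}\}$.
\item Solve $Au_i^{(\ell)}=\lambda_i^{(\ell)}\widetilde u_i^{(\ell)}$ for $i=1,\dots,k$.
\end{enumerate}
\end{algorithm}

Let $\cY_\ell$ be the span of the $\widetilde u_i^{(\ell)}$, so that the $u_i^{(\ell)}$ span $T\cY_\ell$. Let $\widetilde E^{(\ell)}$ and $E^{(\ell)}$ be the $A$-orthogonal projections onto the spans of the $\widetilde u_i^{(\ell)}$ and of the $u_i^{(\ell)}$, respectively. Put $\mu_i^{(\ell)}=1/\lambda_i^{(\ell)}$ and $D_\ell=D(\cW_\ell)$.

\begin{theorem}\label{main}
Let $\cK$ be any subspace, let $\eta>0$ satisfy $\eta\ge\eta_\cK$, and define $\rho_i$ by (\ref{rho}). Assume that $\lambda_k^{(1)}<\lambda_{k+1}$. Then every $\cW_\ell$ is separating, and for all $\ell\ge1$,
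\begin{align}
\sum_{i=1}^k\frac{\lambda_{k+1}}{\lambda_i}\,\rho_i^{1-2\ell}\,\|u_i-E^{(\ell)}u_i\|_A^2&\le D_1,\label{m1}\\
\sum_{i=1}^k\rho_i^{2-2\ell}\,\|u_i-\widetilde E^{(\ell)}u_i\|_A^2&\le D_1,\label{m2}\\
\sum_{i=1}^k\rho_i^{2-2\ell}\,\frac{\mu_i-\mu_i^{(\ell)}}{\mu_i^{(\ell)}-\mu_{k+1}}&\le D_1 .\label{m3}
\end{align}
In addition, each single step satisfies
\begin{equation}\label{m4}
D_{\ell+1}\le\rho_k^2D_\ell .
\end{equation}
\end{theorem}
\begin{proof}
We have $\eta_{\cW_\ell}\le\eta$ and $T\cY_\ell\subset\cW_{\ell+1}$. Write $\Theta_\ell=\Theta_{\cW_\ell}$, and let $Z_\ell$ be the compression of $B$ to $\cY_\ell$. By induction, Theorems \ref{halfA} and \ref{halfB} show that all $\cW_\ell$ are separating and that
\[
\cL\Psi_{Z_\ell}\preceq\Psi_{\Theta_\ell},\qquad \cL\Psi_{\Theta_{\ell+1}}\preceq\Psi_{Z_\ell}.
\]
Two applications of (\ref{const}) give (\ref{m4}). Since $\cL$ preserves the order, we also get
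\[
\cL^{2\ell-2}\Psi_{\Theta_\ell}\preceq\Psi_{\Theta_1},\qquad \cL^{2\ell-1}\Psi_{Z_\ell}\preceq\Psi_{\Theta_1}.
\]
If $\Psi\succeq1+\sum_ix_i/(1-d_iz)$, then $(\cL^p\Psi)(0)\ge1+\sum_i\rho_i^{-p}x_i$. We insert the lower bounds from (\ref{errors}) and Lemma \ref{series}(a), and use $\Psi_{\Theta_1}(0)=1+D_1$. This proves (\ref{m1})--(\ref{m3}).
\end{proof}

The next statement uses the error quantity of \cite[Theorem 4.1]{HHXYY}.

\begin{corollary}\label{cor}
Let $\varepsilon_\ell^2=\sum_{i=1}^k\|u_i-E^{(\ell)}u_i\|_A^2$ and $g=1-\lambda_k/\lambda_{k+1}$. If $\varepsilon_0^2<g$, then for every $\cK$ and all $\ell\ge1$,
\[
\varepsilon_\ell\le\sqrt{\frac{\lambda_k}{\lambda_{k+1}}}\;\rho_k^{\ell-1/2}\,\frac{\varepsilon_0}{\sqrt{g-\varepsilon_0^2}} .
\]
\end{corollary}
\begin{proof}
Proposition \ref{start} applies to $\cW_1$ with $\omega\le\varepsilon_0^2/g$. Now use (\ref{m1}).
\end{proof}

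\begin{remark}
The starting condition is the weakest possible one, up to a shift of the step count. If the iterates converge to $\cU$, then $\lambda_k^{(\ell)}\to\lambda_k<\lambda_{k+1}$. Hence they converge to $\cU$ if and only if some $\cW_\ell$ is separating. When $\eta_\cK^2<d_k$, every initial guess qualifies by Proposition \ref{start}.

The proof used only $\eta_{\cW_\ell}\le\eta$ and $T\cY_\ell\subset\cW_{\ell+1}$. The coarse space may therefore change between steps. Likewise, the theorem applies to the first $p<k$ Ritz pairs whenever $\lambda_p^{(1)}<\lambda_{p+1}$, even if $\lambda_k=\lambda_{k+1}$.
\end{remark}

\begin{remark}
Proposition \ref{basic}(b) gives $\delta_i\le d_i+\eta^2$. Hence (\ref{old2}) is at least
\[
\Big(1+\frac{\sigma\eta^2}{(d_i+\eta^2)^2}\Big)^{1/2}(1+\lambda_i\eta^2)\,\frac{\eta^2}{\eta^2+d_i}>\rho_i .
\]
For $d_i=\eta^2$ this exceeds $\lambda_i\sigma^{3/2}/(4\eta)$, while $\rho_i\le1/2$. The estimates differ in form: (\ref{old1}) and (\ref{old2}) compare consecutive energy errors, whereas (\ref{m1}) compares the error with the initial quantity $D_1$ of the whole block.
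\end{remark}

The factor $\rho_i$ depends on $\cK$ only through $\eta$. For a particular coarse space we can identify the asymptotic factor exactly, in analogy with the two-grid identity for linear systems \cite{FVZ}. Let $F_*=F_{\cK+\cU}$. This matrix vanishes on $\cU$ and so maps $\cU^\perp$ into itself. Let $B_i>0$ be the restriction of $\mu_iI-T$ to $\cU^\perp$, and define
\begin{equation}\label{star}
\kappa_i=\max_{0\ne v\in\cU^\perp}\frac{(F_*v,v)}{(B_iv,v)},\qquad \rho_i^*=\frac{\kappa_i}{1+\kappa_i}.
\end{equation}
Since $F_*\le F_\cK\le\eta^2I$ and $F_*\le F_\cU\le\sigma I$, we have $\rho_i^*\le\rho_i$.

\begin{theorem}\label{exact}
Assume that $\cK\cap\cU=\{0\}$, and fix $i\le k$. If $\lambda_k^{(1)}<\lambda_{k+1}$, then
\[
\limsup_{\ell\to\infty}\|u_i-E^{(\ell)}u_i\|_A^{1/\ell}\le\rho_i^* .
\]
There are initial spaces arbitrarily close to $\cU$ for which the limit exists and equals $\rho_i^*$.
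\end{theorem}
\begin{proof}
Let $\bar u_j+e_j^{(\ell)}$, with $e_j^{(\ell)}\in\cU^\perp$, be the basis of $\cY_\ell$ from Lemma \ref{key}(a). Let $\mathcal Q_\ell$ be the projection onto $\cY_\ell$ along $\cU^\perp$, and write $F_\ell=F_{\cW_\ell}$. The space $\cY_\ell$ is invariant under $T-F_\ell$. Hence it contains $(\mu_iI-T+F_\ell)(\bar u_i+e_i^{(\ell)})$, and so
\begin{equation}\label{inv}
B_ie_i^{(\ell)}+(I-\mathcal Q_\ell)F_\ell(\bar u_i+e_i^{(\ell)})=0 .
\end{equation}
Since $F_\ell(\bar u_i+e_i^{(\ell-1)})=0$, this becomes
\[
B_ie_i^{(\ell)}+(I-\mathcal Q_\ell)F_\ell\big(e_i^{(\ell)}-e_i^{(\ell-1)}\big)=0 .
\]
The sum $\cK+\cU$ is direct, so $F_\ell$ tends to $F_*$ as $\cY_{\ell-1}$ tends to $\cU$. When $\cY_{\ell-1}$ and $\cY_\ell$ are near $\cU$, we therefore have
\begin{equation}\label{lin}
e_i^{(\ell)}=(\mathcal G_i+o(1))\,e_i^{(\ell-1)},\qquad \mathcal G_i=(B_i+F_*)^{-1}F_*\quad\text{on }\cU^\perp .
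\end{equation}
Here $o(1)$ is an operator that tends to zero as both spaces tend to $\cU$. In the inner product $(B_i\cdot,\cdot)$, the operator $\mathcal G_i$ is selfadjoint and nonnegative, and its norm is $\rho_i^*$. Also, $T\cY_\ell$ has the basis $u_j+\sqrt{\lambda_j}\,Te_j^{(\ell)}$, so
\begin{equation}\label{dist}
\|u_i-E^{(\ell)}u_i\|_A^2=(1+o(1))\,\lambda_i\big(Te_i^{(\ell)},e_i^{(\ell)}\big).
\end{equation}
Theorem \ref{main} gives $\cY_\ell\to\cU$, and the upper bound follows.

For the last assertion we may assume $\rho_i^*>0$. Let $w$ be an eigenvector of $\mathcal G_i$ for $\rho_i^*$. Start from $T\cY_0$, where $\cY_0$ is given by
\begin{equation}\label{init}
e_i^{(0)}=tw,\qquad e_j^{(0)}=0\quad(j\ne i).
\end{equation}
Proposition \ref{start} gives $D_1=O(t^2)$. By (\ref{m2}), all $\cY_\ell$ then lie within $O(t)$ of $\cU$. Thus the norm $\epsilon_\ell$ of the perturbation in (\ref{lin}) is uniformly small for small $t$, and $\epsilon_\ell\to0$ as $\ell\to\infty$.

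Split $e=e'+e''$ along the eigenspace of $\rho_i^*$ and its $B_i$-orthogonal complement. On that complement, $\mathcal G_i$ has norm $\rho'<\rho_i^*$. Suppose that $\|e''\|\le\|e'\|$ in the $B_i$-norm. After one step, the first component has norm at least $(\rho_i^*-2\epsilon_\ell)\|e'\|$, and the second has norm at most $(\rho'+2\epsilon_\ell)\|e'\|$. For small $t$, the inequality $\|e''\|\le\|e'\|$ therefore persists, and $\liminf\|e_i^{(\ell)}\|^{1/\ell}\ge\rho_i^*$.
\end{proof}

We can now prove that Theorem \ref{main} is optimal for all values of its parameters. Note that $\eta_\cK^2\le\mu_1$ always holds.

\begin{theorem}\label{sharp}
Fix $0<\lambda_1\le\dots\le\lambda_k<\lambda_{k+1}$ and $0<\eta^2\le\mu_1$. Consider all $A$ of order $2k+2$ with these smallest eigenvalues, and all $\cK$ with $\eta_\cK=\eta$ and $\cK\cap\cU=\{0\}$.
\begin{enumerate}
\item[(a)] For each $i\le k$ we have $\sup\rho_i^*=\rho_i$. For each $i\le k$ and $\ell\ge1$,
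\[
\sup\frac{\|u_i-E^{(\ell)}u_i\|_A^2}{D_1}=\frac{\lambda_i}{\lambda_{k+1}}\rho_i^{2\ell-1},
\]
where the supremum also runs over the initial spaces with $\cW_1$ separating and $D_1>0$.
\item[(b)] If $\eta^2>d_k$, there is such a pair $(A,\cK)$ for which the iteration started from $\spn\{u_1,\dots,u_{k-1},u_{k+1}\}$ never leaves this space.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $0<\tau<\beta$. Give $T$ the eigenvalues $\mu_1,\dots,\mu_{k+1}$, and the eigenvalue $\tau$ with $A$-orthonormal eigenvectors $v_1,\dots,v_{k+1}$. Choose $s_j>0$ and $c_j\ge0$ with
\[
s_j^2=\frac{\min\{\eta^2,\mu_j\}-\tau}{\mu_j-\tau},\qquad c_j^2=1-s_j^2,
\]
and let $\cK=\spn\{c_ju_j+s_jv_j:\ j\le k+1\}$. Then $\cK\cap\cU=\{0\}$.

The vectors $r_j=s_ju_j-c_jv_j$ form an $A$-orthonormal basis of the $A$-orthogonal complement of $\cK$. Hence $F_\cK=\sum_jr_jr_j^\top$. They are also $L^2$-orthogonal, with $\|r_j\|_2^2=\min\{\eta^2,\mu_j\}$, so $\eta_\cK=\eta$. In the same way $F_*=rr^\top$, where $r=r_{k+1}$.

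The dominant eigenvector of $\mathcal G_i$ is thus
\[
w=B_i^{-1}r=\frac{s_{k+1}}{d_i}u_{k+1}-\frac{c_{k+1}}{\mu_i-\tau}v_{k+1},
\]
and $\kappa_i=(r,w)$. As $\tau\to0$, we have $s_{k+1}^2\to\beta/\sigma$, and therefore
\begin{equation}\label{limits}
\kappa_i\to\frac\beta{d_i},\qquad (Tw,w)\to\frac{\beta\sigma}{d_i^2},\qquad (r,w)_A\to\frac{\beta+d_i}{\mu_id_i}.
\end{equation}
The first limit gives $\rho_i^*\to\rho_i$.

Fix $\tau$ and $\ell$, use the start (\ref{init}), and let $t\to0$. By (\ref{lin}), $e_j^{(\ell)}=0$ for $j\ne i$, and $e_i^{(\ell)}=t(\rho_i^*)^\ell w+o(t)$. Put $e=e_i^{(1)}$ and $y=\bar u_i+e$. The first $k$ reciprocal Ritz values of $\cW_1$ are the $\mu_j$ with $j\ne i$, together with
\[
\vartheta=\frac{\|y\|_2^2}{\|y\|_A^2}=\mu_i-\frac{(B_ie,e)_A}{\|y\|_A^2}.
\]
Using $\|y\|_A^2\to\lambda_i$ and (\ref{dist}), we obtain
\begin{align*}
D_1=\frac{\mu_i-\vartheta}{\vartheta-\sigma}&=(1+o(1))\,t^2(\rho_i^*)^2\frac{\mu_i}{d_i}(r,w)_A,\\
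\|u_i-E^{(\ell)}u_i\|_A^2&=(1+o(1))\,t^2(\rho_i^*)^{2\ell}\lambda_i(Tw,w).
\end{align*}
Let first $t\to0$ and then $\tau\to0$. By (\ref{limits}), the quotient of the second line by the first tends to $\lambda_i\sigma\rho_i^{2\ell-1}$. The opposite inequality is (\ref{m1}), and (a) follows.

For the start in (b), $\cW_1$ is spanned by $c_ku_k+s_kv_k$ and the vectors $u_j,v_j$ with $j\le k+1$, $j\ne k$. Its reciprocal Ritz values are these $\mu_j$, the value $\tau$, and $\mu_k+\tau-\min\{\eta^2,\mu_k\}$. For small $\tau$ the last one is below $\mu_{k+1}$. The first $k$ Ritz vectors then span the initial space, which is invariant under $T$.
\end{proof}

\section{Geometric multigrid method for eigenvalue problem}
Consider $-\Delta u=\lambda u$ with homogeneous Dirichlet conditions on a convex polygon or polyhedron. Let $V_H\subset V_h$ be linear finite element spaces on nested shape-regular meshes. The discrete problem on $V_h$ is $Au=\lambda Mu$, and all our results apply to it through $M^{-1/2}AM^{-1/2}$. In this section $\lambda_j$ denotes the eigenvalues on $V_h$.

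For $\cK=V_H$, the Aubin--Nitsche estimate gives $\eta_\cK\le C_0H$ with $C_0$ independent of $h$ \cite{BS}. From a separating start, Theorem \ref{main} yields
\[
\rho_i\le\frac{C_0^2H^2}{C_0^2H^2+\lambda_i^{-1}-\lambda_{k+1}^{-1}}<1\qquad\text{for every }H .
\]
The coarse mesh condition of \cite[Section 5]{HHXYY} is thus not needed. For example, the start is separating if the initial vectors are the first $k$ eigenfunctions on an intermediate mesh whose $k$-th eigenvalue is below $\lambda_{k+1}$.

In practice, Step 2 is carried out by a few multigrid cycles started from $\widetilde u_i^{(\ell)}$. In the notation of Section 4, this replaces Step 2 by
\begin{equation}\label{inexact}
u_i^{(\ell)}=\lambda_i^{(\ell)}T\widetilde u_i^{(\ell)}+\mathcal R\big(\widetilde u_i^{(\ell)}-\lambda_i^{(\ell)}T\widetilde u_i^{(\ell)}\big),
\end{equation}
where the matrix $\mathcal R$ is the error propagation operator of the linear solver. The next theorem holds for any $A$ and $\cK$.

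\begin{theorem}\label{thinexact}
Let $\|\mathcal R\|_A\le\gamma<1$ and $\lambda_k^{(1)}<\lambda_{k+1}$. Then, with Step 2 replaced by (\ref{inexact}), all $\cW_\ell$ are separating and
\begin{equation}\label{i1}
D_{\ell+1}\le\big(\gamma^2+(1-\gamma^2)\rho_k\big)D_\ell .
\end{equation}
Moreover, for each $i\le k$,
\begin{equation}\label{i2}
\limsup_{\ell\to\infty}\|u_i-\widetilde E^{(\ell)}u_i\|_A^{1/\ell}\le\gamma+(1-\gamma)\rho_i^* .
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $\cW_\ell$ is separating. Use the notation (\ref{BY}) for it, and put $F'=F_{\cW_{\ell+1}}$. Formula (\ref{inexact}) says that $\mu_i^{(\ell)}u_i^{(\ell)}=(T-\mathcal RF)\widetilde u_i^{(\ell)}$. Thus $Ty-\mathcal RFy\in\cW_{\ell+1}$ for all $y\in\cY_\ell$, and
\begin{equation}\label{FF}
\|F'y\|_A\le\gamma\|Fy\|_A\qquad(y\in\cY_\ell).
\end{equation}
By Proposition \ref{basic}(a), the compression of $B-F'$ to $\cY_\ell$ is at least
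\[
Z-\gamma^2\Gamma=\gamma^2\Theta+(1-\gamma^2)Z>0 .
\]
Hence $\cW_{\ell+1}$ is separating. The min-max principle and the convexity of $X\mapsto1/\det X$ on positive definite matrices give
\[
1+D_{\ell+1}\le\gamma^2\Psi_\Theta(0)+(1-\gamma^2)\Psi_Z(0).
\]
Now (\ref{A}) and (\ref{const}) imply (\ref{i1}). In particular, $\cY_\ell\to\cU$ by (\ref{errors}).

For (\ref{i2}), let $y=\bar u_i+e\in\cY_\ell$ and $y'=\bar u_i+e'\in\cY_{\ell+1}$, with $e,e'\in\cU^\perp$. Put
\[
a=Fy,\qquad a'=F'y',\qquad b=B_ie,\qquad b'=B_ie' .
\]
Identity (\ref{inv}) does not depend on Step 2 and gives $(I-\mathcal Q_\ell)a=-b$. Since $a$ is $A$-orthogonal to $\cY_\ell$ and $\cY_\ell\to\cU$, we have $\mathcal Q_\ell a=o(\|a\|_2)$. Hence $a=-b+o(\|b\|_2)$, and likewise for $a'$ and $b'$.

Proposition \ref{basic}(a) and (\ref{FF}) give
\[
\|a'\|_A^2=(a',y')=(a',F'y)_A+(a',e'-e)\le\gamma\|a'\|_A\|a\|_A+(a',e'-e).
\]
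Define $N_s(x)^2=s\|x\|_A^2+(B_i^{-1}x,x)$ on $\cU^\perp$. By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{N}
N_1(b')^2\le N_\gamma(b')N_\gamma(b)+o(1)\,N_1(b')\big(N_1(b)+N_1(b')\big).
\end{equation}

Every accumulation point $x$ of the normalized nonzero vectors $b$ is $A$-orthogonal to $\cK+\cU$. Thus $x=F_*Ax$, and by (\ref{star}),
\[
(B_i^{-1}x,x)\le(F_*Ax,Ax)^{1/2}(F_*B_i^{-1}x,B_i^{-1}x)^{1/2}\le\|x\|_A\,\kappa_i^{1/2}(B_i^{-1}x,x)^{1/2}.
\]
So $(B_i^{-1}b,b)\le(\kappa_i+o(1))\|b\|_A^2$, which implies
\[
N_\gamma(b)^2\le\Big(\frac{\gamma+\kappa_i}{1+\kappa_i}+o(1)\Big)N_1(b)^2 .
\]
The same holds for $b'$. Since $(\gamma+\kappa_i)/(1+\kappa_i)=\gamma+(1-\gamma)\rho_i^*$, inequality (\ref{N}) gives
\[
N_1(b')\le\big(\gamma+(1-\gamma)\rho_i^*+o(1)\big)N_1(b).
\]
Finally $\|u_i-\widetilde E^{(\ell)}u_i\|_A\le\lambda_i^{-1/2}\|e\|_A$, and (\ref{i2}) follows.
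\end{proof}

One convergent V-cycle per step is therefore enough on any coarse mesh, provided that the start is separating. The factor in (\ref{i1}) is not optimal, as comparison with (\ref{m4}) at $\gamma=0$ shows.

\section{Algebraic multigrid method for eigenvalue problem}
Let $\cK$ be the range of a prolongation matrix $I_c$ of full column rank. Then
\[
F_\cK=A^{-1}-I_c(I_c^\top AI_c)^{-1}I_c^\top,\qquad \eta_\cK^2=\|F_\cK\|_2 .
\]
Thus $\eta_\cK^2$ is exactly the quantity in the approximation property of linear multigrid theory \cite{Hackbusch}. Algebraic coarsening need not make it small, and then (\ref{old1}) and (\ref{old2}) do not prove convergence.

Theorem \ref{main} applies to every $I_c$. We have $\log(1/\rho_i)\ge1-\rho_i=d_i/(\beta+d_i)$. With exact solves and a separating start, $\|u_i-E^{(\ell)}u_i\|_A\le\epsilon$ therefore holds for $0<\epsilon<\sqrt{D_1}$ as soon as
\[
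\ell\ge\frac12+\Big(1+\frac{\min\{\|F_\cK\|_2,\mu_{k+1}\}}{\mu_i-\mu_{k+1}}\Big)\log\frac{\sqrt{D_1}}{\epsilon}.
\]
The guaranteed factor is never worse than that of inverse subspace iteration, and it is strictly better whenever $\|F_\cK\|_2<\mu_{k+1}$. If an algebraic multigrid cycle is used in Step 2, Theorem \ref{thinexact} applies.

\section{Concluding remarks}
From a separating start and with exact solves, the inverse power method on a subspace converges for every coarse space. Its worst-case factor for the $i$-th eigenvector is $\rho_i$, and the nonasymptotic estimate (\ref{m1}) is sharp together with its constant. The sharpness refers to the class of all matrices and coarse spaces with the given eigenvalues and duality constant. A particular discretization can converge faster, at the asymptotic factor (\ref{star}).

Two questions remain open here. We have not obtained a sharp nonasymptotic factor for inexact solves. We have also not treated the one-vector variant for interior eigenvalues \cite[Algorithm 4.2]{HHXYY}, since our argument uses the extremal position of the wanted eigenvalues.

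\end{document}
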